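# A short proof of the detection rates for multidimensional two-component Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** From an i.i.d. sample of size $n$ in $\mathbb R^d$, one wishes to distinguish the standard Gaussian density $\phi_d$ from a mixture $(1-\varepsilon)\phi_d+\varepsilon\phi_d(\cdot-\mu)$ with $\mu$ bounded. The main theorem of Laurent, Marteau and Maugis-Rabusseau states that the critical size of $\varepsilon\mu$ is $d^{1/4}/\sqrt n$ in the $l_2$-norm and $\sqrt{\ln(d)/n}$ in the $l_\infty$-norm. We give a self-contained proof, with one short argument for both lower bounds and one for both upper bounds. It also removes a restriction on the error levels and a factor $\sqrt{\ln\ln n}$ left by the original arguments.

## 1. Introduction

Consider independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ with a common density $f$, and write $\phi_d$ for the density of $\mathcal N_d(0,I_d)$. We study the testing problem
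$$
H_0: f=\phi_d\qquad\text{against}\qquad H_1: f=f_{(\varepsilon,\mu)}:=(1-\varepsilon)\phi_d+\varepsilon\phi_d(\cdot-\mu),
\tag{1}
$$
in which neither the proportion $\varepsilon\in\,]0,1[$ nor the shift $\mu\in\mathbb R^d$ is known.

For $d=1$, detection boundaries and tests attaining them are due to Ingster (1999), Donoho and Jin (2004) and Cai et al. (2011), among others. In higher dimension, Verzelen and Arias-Castro (2014) treat mixtures whose means differ by a sparse vector. The rates for (1) come from Laurent, Marteau and Maugis-Rabusseau (2018), abbreviated LMM below. We know of no other proof of their theorem. All statement numbers and comparisons refer to their 2015 preprint.

The Gaussian shift model, which corresponds to $\varepsilon=1$, is classical; see Baraud (2002) and Ingster and Suslina (2003). Short treatments for the $l_2$-norm are given by Diakonikolas et al. (2017, Appendix C) and Diakonikolas et al. (2022). For the $l_\infty$-norm, see for instance Chhor et al. (2022, Section 4). The priors, the second moment method and the test statistics used below all come from this model. LMM also use these priors, this method and the $l_2$ statistic. Our contribution is to remove the computations that were specific to mixtures.

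Fix $M>0$. For $p\in\{2,\infty\}$ and $\rho>0$, define the alternative set and the maximal second kind error of a test $\Psi$ by
$$
\mathcal F_p[\rho,M]=\big\{f_{(\varepsilon,\mu)};\ \varepsilon\in\,]0,1[,\ \|\mu\|_p\le M,\ \varepsilon\|\mu\|_p>\rho\big\},
\qquad
\mathcal R_p(\Psi,\rho)=\sup_{f\in\mathcal F_p[\rho,M]}\mathbb P_f(\Psi=0).
$$
The set is nonempty exactly when $\rho<M$, and an empty supremum is read as $0$. Put
$$
s_2=d^{1/4},\qquad s_\infty=\sqrt{\ln d}.
$$
When $p=\infty$ we assume $d\ge2$. For $d=1$ the quantity $s_\infty$ vanishes, but the two norms coincide and the case $p=2$ applies. The following is Theorem 1 of LMM, with values for its constants.

**Theorem 1.** *Let $\alpha,\beta\in\,]0,1[$, $n\geq1$ and $p\in\{2,\infty\}$. Set*
$$
\mathcal C_+=\frac{5+M}{\sqrt{\alpha\beta}},\qquad \mathcal C_-=1-\alpha-\beta .
$$

*(i) Some level-$\alpha$ test $\tilde\Psi_{\alpha,p}$ satisfies*
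$$
\mathcal R_p\big(\tilde\Psi_{\alpha,p},\,\mathcal C_+s_p/\sqrt n\big)\le\beta .
$$

*(ii) If $\alpha+\beta<1$ and $\mathcal F_p[\mathcal C_-s_p/\sqrt n,M]$ is nonempty, then*
$$
\inf_{\Psi_\alpha}\mathcal R_p\big(\Psi_\alpha,\,\mathcal C_-s_p/\sqrt n\big)>\beta ,
$$
*where $\Psi_\alpha$ ranges over the level-$\alpha$ tests.*

The two conditions in (ii) are implicit in the statement of LMM, and no choice of constant can dispense with them. This is clear for nonemptiness. If $\alpha+\beta\ge1$, the exact chi-squared test on the empirical mean has second kind error at most $1-\alpha\le\beta$ against every mixture. Indeed, given the component labels, its statistic is a noncentral chi-squared variable, hence stochastically at least as large as under $H_0$.

Part (ii) is derived in Section 2 from a lower bound common to both norms, and part (i) in Section 3 from a common upper bound. Section 4 compares the argument with the original one. The two bounds are proved in Sections 5 and 6.

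Throughout, $\mathbb P_f$ and $\mathbb E_f$ refer to a sample with density $f$, and the index $0$ stands for $f=\phi_d$. A test is a measurable $\{0,1\}$-valued function $\Psi$ of the sample. It rejects $H_0$ when $\Psi=1$, and has level $\alpha$ if $\mathbb P_0(\Psi=1)\le\alpha$. We write $(e_1,\dots,e_d)$ for the canonical basis and set
$$
Y=\frac1{\sqrt n}\sum_{i=1}^nX_i ,
$$
so that $Y\sim\mathcal N_d(0,I_d)$ under $H_0$.

## 2. Lower bounds

The proportion $\varepsilon$ may be arbitrarily close to $1$. A test that detects every mixture in $\mathcal F_p[\rho,M]$ must therefore also detect every pure Gaussian shift of norm $\rho$. This observation leads to the following bound.

**Theorem 2.** *Let $\alpha,c\in\,]0,1[$ and $p\in\{2,\infty\}$, and suppose that $\rho:=c\,s_p/\sqrt n<M$. Then every level-$\alpha$ test $\Psi$ satisfies*
$$
\mathcal R_p(\Psi,\rho)\ge1-\alpha-\frac c2 .
$$

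For $c=\mathcal C_-$, the right-hand side equals $\beta+\mathcal C_-/2>\beta$. This proves Theorem 1(ii), with a constant that does not depend on $M$.

## 3. Upper bounds

For each norm, we reject $H_0$ when $\|Y\|_p$ is large:
$$
\tilde\Psi_{\alpha,2}=\mathbf 1\Big\{\|Y\|_2^2>d+\sqrt{2d/\alpha}\Big\},
\qquad
\tilde\Psi_{\alpha,\infty}=\mathbf 1\Big\{\|Y\|_\infty^2>2\ln(2d/\alpha)\Big\}.
$$
Neither test uses $M$ or $\beta$. In both cases, the contamination enters the analysis only through the mean and variance of a single linear form in $Y$.

**Theorem 3.** *Let $\alpha,\beta\in\,]0,1[$ and $p\in\{2,\infty\}$, and define $\tau_p>0$ by*
$$
\tau_2^2=1+\sqrt{2d/\alpha}+2\sqrt{d/\beta},\qquad \tau_\infty^2=2\ln(2d/\alpha).
$$
*The test $\tilde\Psi_{\alpha,p}$ has level $\alpha$, and $\mathcal R_p(\tilde\Psi_{\alpha,p},\rho)\le\beta$ whenever*
$$
\sqrt n\,\rho\ \ge\ \tau_p+\frac{2+M}{\sqrt{2\beta}} .
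\tag{2}
$$

To deduce Theorem 1(i), note that $s_p^2\ge1/2$ and that
$$
\tau_2^2\le\frac{5s_2^2}{\alpha\beta},\qquad
\tau_\infty^2\le4\ln d+\frac2\alpha\le\frac{8s_\infty^2}{\alpha}.
$$
Thus $\tau_p\le3s_p/\sqrt{\alpha\beta}$, and the right-hand side of (2) is at most $\mathcal C_+s_p$.

## 4. Discussion

LMM treat the four assertions of Theorem 1 separately. The table shows what replaces each of their arguments.

| Assertion | Argument of LMM | Argument here |
|---|---|---|
| Lower bound, $l_2$ | Second moment of the mixture likelihood ratio, Taylor expansion, Hoeffding's inequality and tail integration; assumes $\alpha+\beta<0.29$ | Let $\varepsilon\to1$, then use $\cosh x\le e^{x^2/2}$ |
| Lower bound, $l_\infty$ | A second computation with the mixture likelihood ratio | The same limit, then convexity |
| Upper bound, $l_\infty$ | Order statistics on a dyadic grid and a quantile bound from an earlier paper; loses a factor $\sqrt{\ln\ln n}$ and assumes $n$ large compared with $\ln d$ | Chebyshev's inequality for one linear form |
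| Upper bound, $l_2$ | Conditioning on a binomial count, deviation bounds for central and noncentral chi-squared laws, and two quadratic inequalities | The same step, and Chebyshev's inequality on $\mu^\perp$ |

We do not reprove the results of LMM on their order statistics tests, since Theorem 1 does not need them. Nor is $\mathcal C_+$ optimized. For example, $\sqrt{2d/\alpha}$ may be replaced, in the test and in $\tau_2$, by any $b\ge0$ with $\mathbb P(\chi^2_d>d+b)\le\alpha$, without changing the proof.

The lower bound proofs of LMM give slightly more than their theorem states, since they apply to each fixed $\varepsilon$. The remark closing Section 5 recovers this refinement for all $\alpha+\beta<1$. It plays no part in the proof of Theorem 1.

## 5. Proof of Theorem 2

Let $\mathbb Q_\mu$ be the law of an $n$-sample from $\mathcal N_d(\mu,I_d)$, and suppose that $\|\mu\|_p=\rho$. Since $\rho<M$, the density $f_{(\varepsilon,\,\mu/\varepsilon^2)}$ belongs to $\mathcal F_p[\rho,M]$ for all $\varepsilon<1$ close enough to $1$. It converges pointwise to $\phi_d(\cdot-\mu)$ as $\varepsilon\to1$. Fatou's lemma, applied to the joint densities on the set $\{\Psi=0\}$, gives
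$$
\mathcal R_p(\Psi,\rho)\ \ge\ \mathbb Q_\mu(\Psi=0)=1-\mathbb E_0[L_\mu\Psi],
\qquad
L_\mu:=\frac{d\mathbb Q_\mu}{d\mathbb P_0}=e^{\sqrt n\langle\mu,Y\rangle-n\|\mu\|_2^2/2}.
\tag{3}
$$

Now draw $\mu$ uniformly from $\{-\rho/\sqrt d,\ \rho/\sqrt d\}^d$ if $p=2$, and from $\{\rho e_1,\dots,\rho e_d\}$ if $p=\infty$. In both cases $\|\mu\|_p=\rho$. Let $\mu'$ be an independent copy of $\mu$, and let $L$ be the average of $L_\mu$ over $\mu$, so that $\mathbb E_0L=1$.

The identity $\mathbb E_0e^{\langle v,Y\rangle}=e^{\|v\|_2^2/2}$ gives $\mathbb E_0[L_\mu L_{\mu'}]=e^{n\langle\mu,\mu'\rangle}$. As $n\rho^2=c^2s_p^2$, we obtain
$$
\mathbb E_0L^2=\mathbb E\,e^{n\langle\mu,\mu'\rangle}=
\begin{cases}
\cosh\big(c^2/\sqrt d\big)^d\le e^{c^4/2}&\text{if }p=2,\\[3pt]
1+\big(d^{\,c^2}-1\big)/d&\text{if }p=\infty .
\end{cases}
$$
Both quantities are at most $1+c^2$, because $e^{x/2}\le1+x$ and $d^x\le1+xd$ for $x\in[0,1]$, by convexity. Hence $\operatorname{Var}_0L\le c^2$. Since $\operatorname{Var}_0\Psi\le1/4$, the Cauchy–Schwarz inequality yields
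$$
\mathbb E_0[L\Psi]=\mathbb E_0\Psi+\operatorname{Cov}_0(L,\Psi)\le\alpha+\tfrac12\sqrt{\operatorname{Var}_0L}\le\alpha+\frac c2 .
\tag{4}
$$
Averaging (3) over $\mu$ and inserting (4) proves the theorem. $\square$

**Remark (fixed proportion).** Let $\alpha+\beta<1$, and fix $\varepsilon\in\,]0,1[$ and $r\in\,]0,M]$ such that
$$
\varepsilon r\le \mathcal C_-\,e^{-M^2/2}\,s_p/\sqrt n .
$$
Then every level-$\alpha$ test has second kind error larger than $\beta$ at some $f_{(\varepsilon,\mu)}$ with $\|\mu\|_p=r$.

To see this, draw $\mu,\mu'$ as above with $r$ in place of $\rho$, and let $L$ now be the average of $d\mathbb P_{f_{(\varepsilon,\mu)}}/d\mathbb P_0$. Put $Z=s_p^2\langle\mu,\mu'\rangle/r^2$ and $t=e^{M^2}n\varepsilon^2r^2/s_p^2\le\mathcal C_-^2<1$. Using $e^x-1\le e^{M^2}|x|$ for $|x|\le M^2$, and then convexity, we get
$$
\mathbb E_0L^2=\mathbb E\Big[\big(1+\varepsilon^2(e^{\langle\mu,\mu'\rangle}-1)\big)^n\Big]\le\mathbb E\,e^{t|Z|}\le1-t+t\,\mathbb E\,e^{|Z|}\le1+3t .
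$$
The last step holds because $\mathbb Ee^{|Z|}\le2\cosh(1/\sqrt d)^d\le2\sqrt e<4$ for $p=2$, and $\mathbb Ee^{|Z|}=2-1/d$ for $p=\infty$. As in (4), the average second kind error is at least $1-\alpha-\sqrt{3t}/2>\beta$.

The equality in the last display follows by independence from the same Gaussian identity, and appears in LMM. For pure shifts, Abdalla et al. (2026, Proposition 2.1) use the exponential integrability of $\langle\mu,\mu'\rangle$ in a similar way.

## 6. Proof of Theorem 3

Under $H_0$, the variable $\|Y\|_2^2$ has mean $d$ and variance $2d$, so $\tilde\Psi_{\alpha,2}$ has level $\alpha$ by Chebyshev's inequality. For the other test, the union bound and the Gaussian tail bound give $\mathbb P_0(\|Y\|_\infty>\tau_\infty)\le2d\,e^{-\tau_\infty^2/2}=\alpha$.

Now let $f=f_{(\varepsilon,\mu)}\in\mathcal F_p[\rho,M]$. Choose $u$ with $\|u\|_2=1$ and $\langle u,\mu\rangle=\|\mu\|_p$: take $u=\mu/\|\mu\|_2$ if $p=2$, and a suitable $u=\pm e_j$ if $p=\infty$. Each $\langle u,X_i\rangle$ has law $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(\|\mu\|_p,1)$. Therefore $W=\langle u,Y\rangle$ satisfies
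$$
\mathbb E_fW=\sqrt n\,\varepsilon\|\mu\|_p>\sqrt n\,\rho,
\qquad
\operatorname{Var}_fW=1+\varepsilon(1-\varepsilon)\|\mu\|_p^2\le\frac{(2+M)^2}{4}.
$$
By (2) and Chebyshev's inequality,
$$
\mathbb P_f(W\le\tau_p)\le\frac{(2+M)^2}{4}\cdot\frac{2\beta}{(2+M)^2}=\frac\beta2 .
\tag{5}
$$

If $p=\infty$, then $\|Y\|_\infty\ge W$, so (5) already bounds the second kind error.

If $p=2$, write $\|Y\|_2^2=W^2+T$, where $T$ is the squared norm of the orthogonal projection of $Y$ onto $\mu^\perp$. This projection sends both components of the mixture to the standard Gaussian law on $\mu^\perp$. Hence $T\sim\chi^2_{d-1}$ (with $T=0$ if $d=1$), and Chebyshev's inequality gives
$$
\mathbb P_f\big(T<d-1-2\sqrt{d/\beta}\big)\le\frac{2(d-1)}{4d/\beta}\le\frac\beta2 .
\tag{6}
$$
With probability at least $1-\beta$, neither of the events in (5) and (6) occurs. In that case
$$
\|Y\|_2^2>\tau_2^2+d-1-2\sqrt{d/\beta}=d+\sqrt{2d/\alpha},
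$$
and $\tilde\Psi_{\alpha,2}$ rejects $H_0$. $\square$
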